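\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{dfn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expc}{\mathbb{E}}
\newcommand{\compl}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}_n}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\toP}{\xrightarrow{\mathcal P}}

\title{Sharp Worst-Case Connectivity Thresholds\\ for Dynamics Concentration under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large, tightly-connected network of independent, identically distributed linear nodes responds like a single deterministic system. Existing proofs of this dynamics concentration need the algebraic connectivity to dominate the inverse gain of every node. In this paper, we determine how much connectivity is actually required. Assuming that the inverse gain has a nonzero mean and a finite, positive variance, we give a necessary and sufficient condition for a given growth of connectivity to force concentration, at a prescribed rate, for all generalized (complex) Laplacians with zero row and column sums. The condition involves the law of one node only, and the resulting threshold can be polynomially smaller than the largest inverse gain. It applies at a fixed frequency and, for rational nodes of bounded degree, uniformly on a compact set, provided that their zeros stay away from the set and the connectivity bound holds near it. The characterization fails if the variance is replaced by any lower moment. We illustrate the results on consensus and power networks.
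\end{abstract}

\section{Introduction}

Networks of dissimilar dynamical systems often act in unison. Consensus~\cite{OFM} and synchronization~\cite{WSA} describe such agreement in steady state. Coherence describes it during transients, and is the basis of aggregate models of power grids~\cite{Chow}. For deterministic nodes under strong coupling, it can be explained through the blended dynamics of the network~\cite{LS,LLY}.

Min and Mallada~\cite{MM} introduced a stochastic version, which they called \emph{dynamics concentration}. In their model, $n$ nodes with i.i.d.\ transfer functions $g_i(s)$ are coupled through a complex normal Laplacian. Their main theorem assumes that $g_i^{-1}(s_0)$ is sub-Gaussian with nonzero mean, and that the algebraic connectivity satisfies $|\lambda_2|=\Omega(n^p)$ for some $p\in(0,1]$. It concludes that the transfer matrix $T(s_0)$ approaches $\frac1n\bar g(s_0)\one\one^T$ in probability, where $\bar g=(\expc g_i^{-1})^{-1}$.

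The closest later work is by Min, Pates and Mallada~\cite{MPM21,MPM25}. For a coupling $f(s)L$ with $L$ real symmetric, they bound the distance from $T(s_0)$ to its empirical rank-one model by
\[
\frac{(M_1M_2+1)^2}{|f(s_0)|\lambda_2-M_2-M_1M_2^2},
\]
whenever the denominator is positive~\cite[Lemma 4]{MPM21}. Here $M_1$ bounds the modulus of the harmonic mean of the $g_i(s_0)$, and $M_2\ge\max_i|g_i^{-1}(s_0)|$. Thus $\lambda_2\to\infty$ is enough when the inverse gains are uniformly bounded. All of these arguments treat the nodes as a small perturbation of the Laplacian, and they stop working once a single inverse gain exceeds the connectivity.

In this paper, we go below that barrier and find the exact threshold. Suppose that $g_i^{-1}(s_0)$ has a nonzero mean and a finite, positive variance. We show that concentration holds for all Laplacians of connectivity $\Omega(\ell_n)$ if and only if $\ell_n\to\infty$ and
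\begin{equation}\label{eq:intro}
n\sup_{|w|\le C/\ell_n}\prob\big(|g_i(s_0)-w|\le C/\ell_n^2\big)\to0\qquad\text{for every }C\ge1 .
\end{equation}
So a node with a very large inverse gain does no harm unless its gain falls in a narrow window, where it resonates with the network. Sufficiency does not require normality, and covers balanced directed graphs. Necessity is a worst-case statement, and holds already within the class of complex normal Laplacians of~\cite{MM}.

We develop this result in several directions. First, a version of \eqref{eq:intro} gives the exact worst-case rate of convergence (Theorem~\ref{thm:point}). Second, for $p<1/4$ it identifies, among all laws with finite nonzero mean, the weakest hypothesis that can replace sub-Gaussianity in~\cite{MM}: a unit disc centered at $\zeta$ must contain $g_i^{-1}(s_0)$ with probability $o(|\zeta|^{-1/p})$ (Corollary~\ref{col:poly}). Third, no moment of order below two makes \eqref{eq:intro} sufficient (Proposition~\ref{prop:two}). Finally, the characterization holds uniformly on a compact set for rational nodes of bounded degree, if their zeros stay away from the set and the connectivity bound holds near it (Theorem~\ref{thm:unif}).

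We use the block inversion of~\cite{MM} to separate the consensus direction. Conditioning on all sites except one or two is a standard device for random Schr\"odinger operators~\cite{Wegner,AM}, whose resonances on the complete graph are studied in~\cite{ASW}. We also use the Birman--Schwinger symmetrization~\cite{Simon}. Our main estimate, Lemma~\ref{lem:key}, is a least singular value bound for a non-Hermitian matrix with a random diagonal. The bounds of this kind in~\cite{EJ,SSZ} use noise in off-diagonal entries as well.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main} treats point-wise and uniform convergence. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\underline\sigma$ is the least singular value, and $\|F\|_X=\sup_{s\in X}\|F(s)\|$. The standard basis vectors are $e_i$, and $j=\sqrt{-1}$. We put $v_1=\one/\sqrt n$ and $P=v_1v_1^T$, and complete $v_1$ to a real orthogonal matrix $[v_1,V_\perp]$. We write $a_n=\Omega(b_n)$ if $a_n\ge cb_n$ for some $c>0$ and all large $n$, and $a\asymp b$ if $a/b$ lies between two positive constants. Convergence in probability is denoted by $\toP$.

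\section{Preliminaries}\label{sec:prelim}

\subsection{Random node dynamics}

Let $g,g_1,g_2,\dots$ be i.i.d.\ random transfer functions, with inverse gains $z=1/g$ and $z_i=1/g_i$. We allow $g=\infty$ where $z=0$. The frequencies of interest form a set $S\subset\compl$, and we consider two settings.
\begin{itemize}
\item[(P)] \emph{Point-wise.} Here $S=U=\{s_0\}$, and $z=z(s_0)$ is a complex random variable. We put $\Hc=\compl$.
\item[(U)] \emph{Uniform.} Here $S$ is an infinite compact set, and $U\supset S$ is bounded, open and connected. The function $g$ is rational, with numerator and denominator of degree at most $N_0$, and has no zero within distance $d_0>0$ of $U$. The numbers $N_0,d_0$ are deterministic. We let $\Hc$ be the space of bounded holomorphic functions on $U$.
\end{itemize}
Throughout, we assume that $\expc\|z\|_S<\infty$ and that $\mu=\expc z$ does not vanish on $S$. We write
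\[
\bar g=1/\mu,\qquad \mu_2=\expc\|z\|_U^2,\qquad \bar z=\frac1n\sum_{i=1}^nz_i,\qquad M^2=\frac1n\sum_{i=1}^n\|z_i\|_S^2 .
\]
The following lemma lets us treat both settings together. It also shows that $\mu_2<\infty$ exactly when $\expc\|z\|_S^2<\infty$.

\begin{lem}\label{lem:kappa}
There are a constant $\kappa\ge1$ and a probability measure $\nu$ on $U$ such that $\|z\|_U\le\kappa\|z\|_S$ almost surely, and $\|h\|_S^2\le\kappa\int|h|^2d\nu$ for all $h\in\Hc$. In setting (P), one can take $\kappa=1$.
\end{lem}

The proof is in the appendix. Our criterion uses a localized form of L\'evy's concentration function.

\begin{dfn}[Resonance probability]
For $\rho,r>0$, let
\[
Q(\rho,r)=\sup_{w\in\Hc,\ \|w\|_U\le\rho}\ \prob\Big(\min_{s\in S}|g(s)-w(s)|\le r\Big).
\]
\end{dfn}

The function $Q$ is nondecreasing in both arguments, and
\begin{equation}\label{eq:tail}
Q(\rho,r)\le\prob\big(\|z\|_S\ge1/(\rho+r)\big).
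\end{equation}

\subsection{Problem statement}

A \emph{Laplacian} is a deterministic complex $n\times n$ matrix $L(s)$ with $L\one=0$ and $\one^TL=0$. In setting (U), it is meromorphic on $U$, so that couplings such as $L_B/s$ are allowed. Its \emph{connectivity} is
\[
\sigma(L)=\inf_s\ \underline\sigma\big(V_\perp^TL(s)V_\perp\big),
\]
where $s$ ranges over the points of $U$ that are not poles. For a normal Laplacian in setting (P), this is the quantity $|\lambda_2|$ of~\cite{MM}.

With $D=\mathrm{diag}\{z_i\}$, the negative feedback interconnection of the nodes through $L$ has transfer matrix $T=(D+L)^{-1}$. We study the error
\[
\err=\Big\|T-\frac1n\bar g\one\one^T\Big\|_S=\|T-\bar gP\|_S ,
\]
with $\err=\infty$ if $T$ does not exist or has a pole in $S$. Given sequences $\ell_n>0$ and $\epsilon_n\in(0,1]$, we ask whether $\sigma(L_n)=\Omega(\ell_n)$ implies $\err/\epsilon_n\toP0$. Dynamics concentration is the case $\epsilon_n=1$.

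\section{Thresholds for dynamics concentration}\label{sec:main}

We first reduce the problem to the disagreement directions, and then bound the error from above and from below. The three lemmas in this section hold in both settings unless stated otherwise, and are proved in the appendix.

\subsection{Point-wise convergence in probability}

Suppose $\sigma(L)>0$, and let
\[
R=V_\perp(V_\perp^TLV_\perp)^{-1}V_\perp^T,\qquad W=(I+RD)^{-1}R .
\]
We have $\|R\|\le1/\sigma(L)$. In setting (U), the singularities of $R$ are therefore removable, and $R$ is holomorphic on $U$. We put $\|W\|_S=\infty$ if $I+RD$ is singular somewhere on $S$. Block inversion gives
\begin{equation}\label{eq:T}
T=W+\frac1a(v_1-WDv_1)(v_1^T-v_1^TDW),\qquad a=\bar z-v_1^TDWDv_1 .
\end{equation}
The next lemma makes this precise.

\begin{lem}\label{lem:det}
Let $\sigma(L)>0$.
\begin{enumerate}
\item[(a)] Formula \eqref{eq:T} holds wherever $I+RD$ is invertible and $a\ne0$. Let $\theta=\|\bar z-\mu\|_S+(1+M)^2\|W\|_S$. There is $C_1$, depending only on $\min_S|\mu|$, such that $\err\le C_1\theta$ whenever $\theta\le1/C_1$.
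\item[(b)] If $\err<\infty$, $\one^Tv=0$, and $s\in S$ is not a pole of $L$, then $\|v\|\le\err\|(D(s)+L(s))v\|$.
\item[(c)] In setting (P), if $\err\le|\bar g|/2$, then $\|W\|\le2\err$.
\end{enumerate}
\end{lem}

It remains to estimate $W$. Changing one entry of $D$ from $0$ to $z_i$ changes $W$ from some matrix $A$ to
\[
A-\frac{Ae_ie_i^TA}{g_i+A_{ii}} .
\]
If $\|A\|$ is of order $1/\ell$, this change can reach size $\epsilon$ only when $g_i$ is within about $1/(\epsilon\ell^2)$ of $-A_{ii}$. The difficulty is that many nodes may have $|z_i|>\ell$, and these nodes interact. Our main lemma shows that, under finite variance, their interaction costs only a constant factor in probability.

\begin{lem}\label{lem:key}
Let $\mu_2<\infty$, $\sigma(L)\ge\ell>0$ and $1/\ell\le\epsilon\le1$. Then
\[
\prob\big(\|W\|_S>10\epsilon\big)\le\big(1+192^2\kappa\mu_2\epsilon^2\big)\,n\,Q\Big(\frac{2\kappa+4}{\ell},\frac1{\epsilon\ell^2}\Big).
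\]
\end{lem}

Conversely, a network can be tuned to any window that has probability of order $1/n$.

\begin{lem}\label{lem:lower}
Let $\mu_2<\infty$, $n\ge8$, $\ell>0$ and $1/\ell\le\epsilon\le1$. Suppose that $nQ(1/\ell,1/(\epsilon\ell^2))>\gamma>0$. Then there is a circulant, hence normal, Laplacian with $\sigma(L)\ge\ell/3$ and
\[
\prob(\err\ge c\epsilon)\ge1-e^{-\gamma/16}-\mu_2/n ,
\]
where $c>0$ depends only on $\gamma$ and $\mu_2$.
\end{lem}

Together, the lemmas give the main result.

\begin{thm}\label{thm:point}
In setting (P), suppose that $z$ has a nonzero mean and a finite, positive variance. For $\ell_n>0$ and $\epsilon_n\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\err/\epsilon_n\toP0$ for every sequence of Laplacians with $\sigma(L_n)=\Omega(\ell_n)$.
\item[(ii)] The same holds for every sequence of normal Laplacians with $\sigma(L_n)=\Omega(\ell_n)$.
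\item[(iii)] $\sqrt n\,\epsilon_n\to\infty$, $\ \ell_n\epsilon_n\to\infty$, and
\begin{equation}\label{eq:crit}
nQ\Big(\frac C{\ell_n},\frac C{\epsilon_n\ell_n^2}\Big)\to0\qquad\text{for every }C\ge1 .
\end{equation}
\end{enumerate}
The implication (iii)$\Rightarrow$(i) also holds when the variance is zero.
\end{thm}

\begin{proof}
We use the bounds
\begin{equation}\label{eq:mom}
\expc M^2\le\mu_2,\qquad \expc\|\bar z-\mu\|_S^2\le\kappa\mu_2/n .
\end{equation}

(iii)$\Rightarrow$(i). Let $\sigma(L_n)\ge c\ell_n$ for large $n$, and fix $t\in(0,1)$. Lemma~\ref{lem:key} eventually applies with $\ell=c\ell_n$ and $\epsilon=t\epsilon_n$. By \eqref{eq:crit} and the monotonicity of $Q$, it gives $\prob(\|W\|_S>10t\epsilon_n)\to0$. Hence $\|W\|_S/\epsilon_n\toP0$. Now \eqref{eq:mom} gives $\theta/\epsilon_n\toP0$, and Lemma~\ref{lem:det}(a) gives (i).

(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). First take $L_n=\ell_n(I-P)$. Lemma~\ref{lem:det}(b) with $v=(e_1-e_2)/\sqrt2$ yields
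\[
\err/\epsilon_n\ge\big(\ell_n\epsilon_n+\|z_1\|_S+\|z_2\|_S\big)^{-1},
\]
so $\ell_n\epsilon_n\to\infty$.

Next take $L_n=(\ell_n+n^2)(I-P)$, and fix $s\in S$ where $z(s)$ has positive variance. Since $\|D\|_S\le\sqrt nM$, we have $\|W\|_S\le2/n^2$ with probability tending to one. Thus $\sqrt n(a-\bar z)\toP0$. Also $Wv_1=0$ and $v_1^TW=0$, so \eqref{eq:T} gives $v_1^TTv_1=1/a$, and $\err\ge|1/a-1/\mu|$ at $s$. By the central limit theorem, $\sqrt n(1/a-1/\mu)$ converges in law to a Gaussian variable with no atom at zero. Hence $\sqrt n\,\epsilon_n\to\infty$.

Finally, suppose that \eqref{eq:crit} fails for some $C$, and put $\ell=\ell_n/C$. For some $\gamma>0$, we have $nQ(1/\ell,1/(\epsilon_n\ell^2))>\gamma$ along a subsequence, and $\ell\epsilon_n\ge1$ eventually. Use the Laplacians of Lemma~\ref{lem:lower} on this subsequence, and $\ell_n(I-P)$ elsewhere. This sequence contradicts (ii).
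\end{proof}

\begin{rem}
Taking $\epsilon_n=1$ gives \eqref{eq:intro}. The divergence of the connectivity is necessary for each individual sequence of Laplacians, and not only in the worst case. Indeed, take a unit vector $v\perp\one$ with $\|Lv\|=\sigma(L)$. Then $1\le\err(\sigma(L)+\|Dv\|)$ and $\expc\|Dv\|^2=\mu_2$. For the present random model, this answers the question about necessity raised after Lemma~4 of~\cite{MPM21}.
\end{rem}

\begin{rem}
For sub-Gaussian $z$, condition \eqref{eq:intro} holds whenever $\ell_n/\sqrt{\log n}\to\infty$, by \eqref{eq:tail}. For a nondegenerate real Gaussian $z$ this growth is also necessary, because $Q(1/\ell,1/\ell^2)\ge\prob(\ell\le z\le\ell+1)\ge e^{-C\ell^2}$ for some $C$ and all $\ell\ge1$.
\end{rem}

We now return to the polynomial growth assumed in~\cite{MM}. No variance assumption is needed in the next statement.

\begin{col}\label{col:poly}
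In setting (P), let $z$ have a finite nonzero mean. Consider the property
\begin{center}
$(\mathrm C_p)$:\quad $\err\toP0$ for every sequence of Laplacians with $\sigma(L_n)=\Omega(n^p)$.
\end{center}
\begin{enumerate}
\item[(a)] For $0<p<1/4$, property $(\mathrm C_p)$ holds if and only if
\begin{equation}\label{eq:disc}
\prob(|z-\zeta|\le1)=o(|\zeta|^{-1/p})\qquad\text{as }|\zeta|\to\infty .
\end{equation}
If \eqref{eq:disc} fails, then $(\mathrm C_p)$ fails already for complex multiples of the complete graph Laplacian.
\item[(b)] For $0<p\le1$, the condition $\expc|z|^{1/p}<\infty$ implies $(\mathrm C_p)$. For $p<1$, finiteness of all lower moments does not.
\end{enumerate}
\end{col}

One might expect that a finite mean would be enough for Theorem~\ref{thm:point}. It is not: with infinite variance, two nodes can resonate together although neither does so alone.

\begin{prop}\label{prop:two}
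In setting (P), let $1/2<p<1$. There is a real random variable $z$, with nonzero mean and $\expc|z|^\alpha<\infty$ for all $0<\alpha<1/p$, for which (iii) holds and (ii) fails when $\ell_n=n^p$ and $\epsilon_n=1$.
\end{prop}

Both proofs are in the appendix. Since $p$ can be arbitrarily close to $1/2$, the moment order in Theorem~\ref{thm:point} is optimal.

\subsection{Uniform convergence in probability}

The uniform theorem of~\cite{MM} includes the hypothesis that $\|T\|_S$ is bounded in probability, which is a property of the closed loop. The following criterion depends only on the law of one node.

\begin{thm}\label{thm:unif}
In setting (U), suppose that $\expc\|z\|_S^2<\infty$, that $\mu$ does not vanish on $S$, and that $z(s)$ has positive variance for some $s\in S$. Then, for $\ell_n>0$ and $\epsilon_n\in(0,1]$, statements (i), (ii) and (iii) of Theorem~\ref{thm:point} are equivalent.
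\end{thm}

\begin{proof}
By Lemma~\ref{lem:kappa}, $\mu_2<\infty$. Hence $\mu\in\Hc$, and
\[
\expc\|\bar z-\mu\|_S^2\le\kappa\int\expc|\bar z-\mu|^2d\nu\le\kappa\mu_2/n .
\]
So \eqref{eq:mom} holds. The proof of Theorem~\ref{thm:point} used only \eqref{eq:mom}, Lemma~\ref{lem:det}(a),(b), Lemmas~\ref{lem:key} and~\ref{lem:lower}, and the central limit theorem at one point of $S$. It therefore applies without change.
\end{proof}

\begin{rem}
The connectivity is measured on $U$, not only on $S$. Suppose $L_n(s)=f(s)L_{B,n}$, where $L_{B,n}$ is constant and $f$ is a fixed rational function with no zero in $\overline U$. Then $\sigma(L_n)\asymp\sigma(L_{B,n})$, so this costs nothing. Although the two theorems have the same form, the function $Q$ depends on $S$. The thresholds can differ, as Section~\ref{sec:power} shows.
\end{rem}

\section{Examples}\label{sec:ex}

We evaluate the criterion analytically for the two types of network that are simulated in~\cite{MM}.

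\subsection{Thresholds in consensus networks}

Let $g_i(s)=k_i/s$ with nonconstant $k_i>0$, and fix $s_0\ne0$. If $k_i$ is bounded away from zero, then $Q$ vanishes for small arguments. Statement (i) then holds exactly when $n^{-1/2}+\ell_n^{-1}=o(\epsilon_n)$.

Now allow slow agents, and let $k_i$ have density $\alpha k^{\alpha-1}$ on $(0,1]$, with $\alpha>2$. Then $z$ has finite variance, and $Q(\rho,r)\asymp\rho^{\alpha-1}r$ for $r\le\rho$ and $\rho$ small. So (i) holds exactly when
\[
\frac1{\sqrt n}+\frac1{\ell_n}+\frac n{\ell_n^{\alpha+1}}=o(\epsilon_n).
\]
The worst-case threshold for concentration is $n^{1/(\alpha+1)}$, whereas $\max_i|z_i|$ is of order $n^{1/\alpha}$. For $1/(\alpha+1)<p<1/\alpha$, every sequence of networks with connectivity $n^p$ concentrates. This is so even though the number of nodes whose inverse gain exceeds the connectivity is of order $n^{1-p\alpha}$.

\subsection{Thresholds in power networks}\label{sec:power}

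Consider the swing dynamics $g_i(s)=1/(m_is+1)$, with $\prob(m_i>x)=x^{-\alpha}$ for $x\ge1$ and $\alpha>2$. Let $L(s)=L_B/s$, where $L_B$ is the Laplacian of an undirected graph with algebraic connectivity $\lambda$. Take $S=\{j\omega:1\le\omega\le2\}$ and $U=\{|s|<3\}$.

At a fixed $s_0\in S$ we have $g_i=t/(s_0+t)$, where $t=1/m_i$ has density $\alpha t^{\alpha-1}$. This map is bi-Lipschitz on $[0,1]$, so again $Q(\rho,r)\asymp\rho^{\alpha-1}r$. Point-wise concentration follows when $\lambda/n^{1/(\alpha+1)}\to\infty$. On the whole band, \eqref{eq:tail} gives $Q(\rho,r)=O(\rho^\alpha)$ for $r\le\rho$. Uniform concentration follows when $\lambda/n^{1/\alpha}\to\infty$.

The second threshold is attained by the complete graph $L_B=\lambda(I-P)$. Suppose $\lambda\to\infty$ and $\lambda=O(n^{1/\alpha})$. With probability bounded away from zero, some $m_i$ lies in $[\lambda/4,\lambda]$. At $s=j\sqrt{\lambda/m_i}\in S$ we then have $z_i+\lambda/s=1$. For $v=(I-P)e_i$,
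\[
\|(D+L)v\|=\Big\|e_i-\frac1{\sqrt n}\Big(D+\frac\lambda sI\Big)v_1\Big\|\le1+\frac{M+\lambda}{\sqrt n} .
\]
By Lemma~\ref{lem:det}(b), $\prob(\err\ge1/2)$ stays bounded away from zero. For $\lambda=n^p$ with $1/(\alpha+1)<p\le1/\alpha$, this passive network therefore concentrates at every frequency of the band, but not uniformly on it. The cause is a heavy machine oscillating against the rest of the grid.

\section{Conclusion}\label{sec:concl}

For i.i.d.\ nodes whose inverse gains have nonzero mean and finite, positive variance, we characterized the connectivity that forces dynamics concentration at a given rate for all Laplacians, in settings (P) and (U). There are exactly three obstructions: sampling error, finite connectivity, and the resonance of a single node.

Two questions remain. First, the networks of Lemma~\ref{lem:lower} have complex weights in general. For a smaller class, such as graphs with nonnegative weights and a fixed coupling function, our condition is sufficient but need not be necessary. Second, Proposition~\ref{prop:two} shows that a criterion covering all laws of infinite variance must also account for joint resonances of several nodes.

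\appendix
\section{Appendix}

The following identity is used in the proofs of Lemma~\ref{lem:key} and Proposition~\ref{prop:two}.

\begin{lem}\label{lem:pair}
Let $D'$ and $D''=D'+\Delta$ be diagonal, with $\Delta$ supported on $J=\{i,k\}$, $i\ne k$. Suppose that $A'=(I+RD')^{-1}R$ and $A''=(I+RD'')^{-1}R$ exist. Then
\[
A'_{ik}=\det(I_2+A'_{JJ}\Delta_{JJ})\,A''_{ik}.
\]
\end{lem}

\begin{proof}
Since $I+RD''=(I+RD')(I+A'\Delta)$, we have $(I+A'\Delta)A''=A'$. The $J\times J$ block of this identity is $(I_2+A'_{JJ}\Delta_{JJ})A''_{JJ}=A'_{JJ}$. Multiply on the left by the adjugate of the first factor. The $(i,k)$ entry on the right becomes $(1+A'_{kk}\Delta_{kk})A'_{ik}-A'_{ik}\Delta_{kk}A'_{kk}=A'_{ik}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Setting (P) is trivial. In setting (U), write $z=p_1/p_2$ in lowest terms. The roots of $p_2$ are at distance at least $d_0$ from $U$, so
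\[
\sup_U|p_2|\le(1+\mathrm{diam}(U)/d_0)^{N_0}\inf_U|p_2| .
\]
Since $S$ is infinite, $\|\cdot\|_S$ is a norm on the polynomials of degree at most $N_0$, and it is equivalent to $\|\cdot\|_U$ there. Hence, for a deterministic $C$,
\[
\|z\|_U\le\frac{C\|p_1\|_S}{\inf_U|p_2|}\le C\,\frac{\sup_U|p_2|}{\inf_U|p_2|}\,\|z\|_S .
\]
For the second inequality, let $\nu$ be normalized area on $U$. Apply the sub-mean-value inequality for $|h|^2$ on discs of radius $\mathrm{dist}(S,\partial U)$ centered in $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Away from the poles of $L$, let $L_{22}=V_\perp^TLV_\perp$ and $H_{22}=V_\perp^T(D+L)V_\perp$. Then
\[
\det(I+RD)=\det(L_{22}^{-1}H_{22}),\qquad (I+RD)V_\perp=V_\perp L_{22}^{-1}H_{22}.
\]
So $I+RD$ is invertible exactly when $H_{22}$ is, and in that case $W=V_\perp H_{22}^{-1}V_\perp^T$.

(a) Write $D+L$ in the basis $[v_1,V_\perp]$. The Schur complement of $H_{22}$ is $a$, and block inversion gives \eqref{eq:T}. At a pole of $L$ where $I+RD$ is invertible and $a\ne0$, the right side is holomorphic, so the formula extends to that point.

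Let $\mu_0=\min_S|\mu|>0$ and $\theta\le\min\{1,\mu_0/2\}$. Both $\|Dv_1\|$ and $\|v_1^TD\|$ are at most $M$ on $S$. Hence each of $|a-\mu|$, $\|W\|$, $\|WDv_1\|$ and $\|v_1^TDW\|$ is at most $\theta$. Formula \eqref{eq:T} now gives $\err\le(1+2/\mu_0^2+6/\mu_0)\theta$.

(b) We have $v=(I-P)T(D+L)v=(I-P)(T-\bar gP)(D+L)v$. This does not use $\sigma(L)>0$.

(c) In the same basis, $|T_{11}|\ge|\bar g|/2\ge\err$, and the other three blocks of $T$ have norm at most $\err$. Block inversion of $T$ shows that $H_{22}$ is invertible, with inverse $T_{22}-T_{21}T_{12}/T_{11}$. This matrix has norm at most $2\err$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $r=1/(\epsilon\ell^2)\le1/\ell$ and $q=Q((2\kappa+4)/\ell,r)$. Call a node \emph{large} if $\|z_i\|_U>\ell/2$, and let $B$ be the set of large nodes. By Markov's inequality,
\begin{equation}\label{eq:beta}
\beta:=\prob(i\in B)\le4\mu_2/\ell^2 .
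\end{equation}
Let $D_0$ be $D$ with the entries in $B$ replaced by zero, and let $A=(I+RD_0)^{-1}R$. For a deterministic set $J$ of nodes, define $A^J$ in the same way, with the entries in $B\cup J$ replaced by zero. By the Neumann series, these matrices have entries in $\Hc$, and norm at most $2/\ell$ on $U$. The matrix $A^J$ is independent of $(g_i)_{i\in J}$, and it equals $A$ on the event $J\subset B$.

\emph{Step 1: one node.} For $w\in\Hc$ with $\|w\|_U\le2/\ell$, define
\[
\delta_i(w)=\min_S|g_i-w|,\qquad
\eta_i(w)=\begin{cases}1/\delta_i(w)&\text{if }i\in B\text{ and }\delta_i(w)>r,\\0&\text{otherwise.}\end{cases}
\]
We claim that, for deterministic $w$,
\begin{equation}\label{eq:cover}
\prob\big(i\in B,\ \delta_i(w)\le t\big)\le9q\,t^2/r^2\qquad(t\ge r).
\end{equation}
If $i\in B$, Lemma~\ref{lem:kappa} gives $\min_S|g_i|<2\kappa/\ell$, so $\delta_i(w)\le t_0:=(2\kappa+2)/\ell$. It therefore suffices to consider $r\le t\le t_0$. Choose a maximal $r$-separated subset of the disc $\{|c|\le t\}$. By comparing areas, it has at most $(1+2t/r)^2\le9t^2/r^2$ points. If $\delta_i(w)\le t$, then $\min_S|g_i-w-c|\le r$ for one of these points $c$. Since $\|w+c\|_U\le(2\kappa+4)/\ell$, a union bound proves \eqref{eq:cover}.

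Integrating the tail of $\eta_i(w)\le1/r$ gives
\begin{equation}\label{eq:eta}
\expc\,\eta_i(w)\le\int_0^\infty\min\Big\{\beta,\frac{9q}{r^2u^2}\Big\}du=\frac{6\sqrt{\beta q}}r .
\end{equation}
Let $F$ be the event that $\delta_i(-A_{ii})\le r$ for some $i\in B$. Conditioning on the nodes other than $i$, we get
\begin{equation}\label{eq:F}
\prob(F)\le\sum_{i=1}^n\prob\big(\delta_i(-A^{\{i\}}_{ii})\le r\big)\le nq .
\end{equation}

\emph{Step 2: pairs of nodes.} Let
\[
\Xi=\sum_{i\ne k}\eta_i(-A_{ii})\,\eta_k(-A_{kk})\,\|A_{ik}\|_S^2 .
\]
Fix $J=\{i,k\}$. The corresponding term is unchanged if $A$ is replaced by $A^J$, since both versions vanish unless $J\subset B$. Given the nodes outside $J$, the matrix $A^J$ is fixed and the two factors $\eta$ are independent. By \eqref{eq:eta}, the expectation of this term is at most $36\beta qr^{-2}\,\expc\|A^J_{ik}\|_S^2$.

To sum these bounds, we return to the single matrix $A$. Apply Lemma~\ref{lem:pair} with $A'=A^J$ and $A''=A$. Here $\|\Delta\|\le\ell/2$, so $\|A'_{JJ}\Delta_{JJ}\|\le1$, and the determinant has modulus at most $4$. Thus $|A^J_{ik}|\le4|A_{ik}|$ on $U$, for every outcome. By Lemma~\ref{lem:kappa},
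\[
\sum_{i,k}\|A_{ik}\|_S^2\le\kappa\int\sum_{i,k}|A_{ik}|^2d\nu\le\frac{4\kappa n}{\ell^2}.
\]
Combining these estimates with \eqref{eq:beta}, we obtain
\[
\expc\,\Xi\le\frac{36\beta q}{r^2}\cdot16\cdot\frac{4\kappa n}{\ell^2}\le96^2\kappa\mu_2\epsilon^2nq .
\]
Markov's inequality then gives
\begin{equation}\label{eq:Xi}
\prob(\Xi>1/4)\le192^2\kappa\mu_2\epsilon^2nq .
\end{equation}

\emph{Step 3: all nodes.} Suppose that $F$ does not occur and $\Xi\le1/4$. Fix $s\in S$. Let $D_1=D-D_0$, and split $A=A_d+A_o$ into its diagonal and off-diagonal parts. Since $F$ does not occur, $I+A_dD_1$ is invertible. The diagonal matrix $Y=D_1(I+A_dD_1)^{-1}$ has entries $1/(g_i+A_{ii})$ on $B$ and zero elsewhere. Hence $|Y_{ii}|\le\eta_i(-A_{ii})\le1/r$.

Choose a diagonal $X$ with $X^2=Y$, and put $K=XA_oX$. Then $\|K\|^2\le\sum_{i,k}|K_{ik}|^2\le\Xi\le1/4$. Moreover,
\[
I+RD=(I+RD_0)(I+AD_1),\qquad I+AD_1=(I+A_oY)(I+A_dD_1),
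\]
and $\det(I+A_oY)=\det(I+K)\ne0$. So $I+RD$ is invertible, and
\[
W=(I+AD_1)^{-1}A=A-AY(I+A_oY)^{-1}A=A-AX(I+K)^{-1}XA .
\]
It follows that
\[
\|W\|\le\frac2\ell+\frac4{\ell^2}\cdot\frac2r\le10\epsilon .
\]
This holds for every $s\in S$, so \eqref{eq:F} and \eqref{eq:Xi} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Choose $w\in\Hc$ with $\|w\|_U\le1/\ell$ such that the event
\begin{equation}\label{eq:res}
\min_S|g_i-w|\le1/(\epsilon\ell^2)
\end{equation}
has probability at least $\gamma/n$. This event implies $\|z_i\|_S\ge\ell/2$. Hence $\gamma/n\le4\mu_2/\ell^2$, that is,
\begin{equation}\label{eq:ln}
n^{-1/2}\le2\sqrt{\mu_2/\gamma}\,/\ell .
\end{equation}

Let $\Pi$ be the cyclic shift $e_k\mapsto e_{k+1}$, and put
\[
\tau=2/\ell,\qquad R_0=\tau\Pi-wI,\qquad L=R_0^{-1}(I-P).
\]
The eigenvalues of the circulant matrix $R_0$ have modulus in $[1/\ell,3/\ell]$ on $U$. So $L$ is a circulant Laplacian without poles, and $\sigma(L)\ge\ell/3$.

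There are at least $n/4$ disjoint triples $(i-1,i,i+1)$. Call a triple \emph{tuned} if \eqref{eq:res} holds for $i$, and both $\|z_{i-1}\|_S$ and $\|z_{i+1}\|_S$ are at most $\sqrt{2\mu_2}$. The triples are tuned independently, each with probability at least $\gamma/(4n)$. Therefore, with probability at least $1-e^{-\gamma/16}-\mu_2/n$, some triple is tuned and $M\le\sqrt n$.

On this event, work at a point $s\in S$ where the minimum in \eqref{eq:res} is attained. Let
\[
\xi=(w-g_i)/\tau,\qquad x=e_i+\xi e_{i-1},\qquad v=(I-P)R_0x=R_0x-(\tau-w)Px .
\]
Then $|\xi|\le1/(\epsilon\ell)\le1$ and $R_0x=\tau e_{i+1}-g_ie_i-w\xi e_{i-1}$. Looking at coordinate $i+1$, we find
\[
\|v\|\ge\frac2\ell-\frac6{\ell n}\ge\frac1\ell .
\]
Since $Lv=(I-P)x$ and $z_ig_i=1$,
\[
(D+L)v=\xi e_{i-1}+\tau z_{i+1}e_{i+1}-w\xi z_{i-1}e_{i-1}-Px-(\tau-w)DPx .
\]
Here $\|Px\|\le2/\sqrt n$ and $\|DPx\|\le2M/\sqrt n\le2$. With \eqref{eq:ln}, this gives
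\[
\|(D+L)v\|\le\frac1\ell\Big(\frac1\epsilon+3\sqrt{2\mu_2}+4\sqrt{\mu_2/\gamma}+6\Big).
\]
Lemma~\ref{lem:det}(b) yields $\err\ge c\epsilon$, where $1/c=7+3\sqrt{2\mu_2}+4\sqrt{\mu_2/\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{col:poly}]
We first show that \eqref{eq:disc} is necessary for $(\mathrm C_p)$, for every $p>0$. If it fails, there are $c>0$ and $|\zeta_k|\to\infty$ with $\prob(|z-\zeta_k|\le1)\ge c/n_k$, where $n_k=\lceil|\zeta_k|^{1/p}\rceil$. We may assume that the $n_k$ are distinct. Take $L_n=-\zeta_k(I-P)$ for $n=n_k$, and $L_n=n^p(I-P)$ otherwise. For $n=n_k$, with probability bounded away from zero, two nodes $i\ne l$ have inverse gains within distance $1$ of $\zeta_k$. Then $v=e_i-e_l$ satisfies $\|(D+L)v\|\le\|v\|$, and so $\err\ge1$.

(a) Assume \eqref{eq:disc} and $p<1/4$. For a Borel set $X\subset\compl$, let $X^+$ be its sum with the closed unit disc. By Fubini's theorem,
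\[
\prob(z\in X)\le\frac1\pi\int_{X^+}\prob(|z-\zeta|\le1)\,d^2\zeta .
\]
Taking $X=\{|x|\ge t\}$ gives $\prob(|z|\ge t)=O(t^{2-1/p})$. Since $1/p-2>2$, we have $\mu_2<\infty$.

Next take $X=\{x:|1/x-w|\le\ell^{-2}\}$, with $|w|\le1/\ell$ and $\ell\ge4$. Points of $X$ have modulus at least $\ell/2$. So every $\zeta\in X^+$ satisfies $|\zeta|\ge\ell/4$ and $|1/\zeta-w|\le9\ell^{-2}$. The substitution $u=1/\zeta$ has $d^2\zeta=|u|^{-4}d^2u$, and it gives
\[
\int_{X^+}|\zeta|^{-1/p}d^2\zeta\le(4/\ell)^{1/p-4}\cdot81\pi\ell^{-4}=O(\ell^{-1/p}).
\]
Thus $Q(1/\ell,1/\ell^2)=o(\ell^{-1/p})$. Taking $\ell=n^p/C$ proves \eqref{eq:crit} for $\ell_n=n^p$ and $\epsilon_n=1$. Theorem~\ref{thm:point} now gives $(\mathrm C_p)$.

(b) Let $\sigma(L_n)\ge\ell=cn^p$. The moment assumption gives $n\prob(|z|>\ell/2)\to0$. So $\|D\|\le\ell/2$ with probability tending to one. On this event, $\|W\|\le2/\ell$ and
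\[
\frac{M^2}\ell=\frac1n\sum_{i=1}^n|z_i|\min\{1,|z_i|/\ell\}.
\]
The expectation of the right side tends to zero, by dominated convergence. The law of large numbers and Lemma~\ref{lem:det}(a) give $\err\toP0$.

For $p<1$, let $z=-2^{kp}$ with probability $2^{-k}$ for each $k\ge k_0$, and $z=1$ otherwise. All moments of order below $1/p$ are finite, and the mean is positive for large $k_0$. However, \eqref{eq:disc} fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
\emph{The law.} Choose powers of four $n_k$ with $\log n_{k+1}\ge n_k$, and put $\lambda_k=n_k^p$. With probability $1/n_k$, a node has \emph{type} $k$, and then $g$ is uniform on the interval
\[
\big[-2/\lambda_k-\lambda_k^{-2}\log n_k,\ -2/\lambda_k\big].
\]
With the remaining probability, $g=1$. A node of type $k$ has $|z|\le\lambda_k/2$. So all moments of order below $1/p$ are finite, and $\mu>0$ if $n_1$ is large.

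\emph{Condition (iii) holds.} Fix $C$, and consider a disc of radius $Cn^{-2p}$ centered within $Cn^{-p}$ of zero. For large $n$ it misses the point $1$. The contribution of type $k$ to $n$ times its probability is at most
\[
\frac n{n_k}\min\Big\{1,\frac{2C(n_k/n)^{2p}}{\log n_k}\Big\}\le\Big(\frac{2C}{\log n_k}\Big)^{1/(2p)},
\]
because $\min\{1,x\}\le x^{1/(2p)}$. For fixed $k$, the left side tends to zero as $n\to\infty$, since $2p>1$. The right side is summable in $k$. Dominated convergence proves \eqref{eq:crit}.

\emph{The network.} Let $n=n_k$ and $\lambda=\lambda_k$, with $k$ large. Let $H$ be the Kronecker power of $\frac12\one\one^T-I_4$ that has order $n/4$. It is orthogonal, it fixes $\one$, and its entries are $\pm2/\sqrt n$. Divide the nodes into four groups of equal size. Let $\Gamma$ have the block $H$ in positions $(1,2)$, $(2,3)$, $(3,4)$ and $(4,1)$, and zeros elsewhere. Put
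\[
N=2I+\Gamma-3P,\qquad R=N/\lambda .
\]
The matrix $\Gamma$ is orthogonal and fixes $\one$. So $N$ is normal, $N\one=0$, and the other eigenvalues of $N$ have modulus in $[1,3]$. The pseudoinverse $L$ of $R$ is therefore a normal Laplacian with $\sigma(L)\ge\lambda/3$. For other values of $n$, take $L=n^p(I-P)$.

\emph{Statement (ii) fails.} Consider the event that no node has type above $k$, and exactly two have type $k$: a node $i$ in group 1 and a node $l$ in group 2. Its probability tends to $e^{-1}/16$. On this event, let $J=\{i,l\}$, and let $D_0$ be $D$ with the entries in $J$ replaced by zero. Then $\|D_0\|\le n_{k-1}\le\log n$. For $A=(I+RD_0)^{-1}R$, the Neumann series gives, in spectral norm,
\[
\lambda A=N-ND_0N/\lambda+O(\lambda^{-2}\log^2n).
\]
Since $1/2<p<1$, it follows that
\[
\lambda A_{ii},\ \lambda A_{ll}=2+O(\lambda^{-1}\log n),\qquad \lambda|A_{il}|=(2+o(1))/\sqrt n .
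\]

The entry $A_{li}$ is much smaller. Row $l$ of $2I+\Gamma$ is supported on $l$ and group 3, while column $i$ is supported on $i$ and group 4. These supports are disjoint, so only terms containing $P$ contribute to $(ND_0N)_{li}$. They are $O(n^{-1/2}\log n)$, since $\|Pe_i\|=\|Pe_l\|=n^{-1/2}$. As $N_{li}=-3/n$, we get $\lambda A_{li}=O(1/n)$.

By the definition of type $k$, both $g_i+A_{ii}$ and $g_l+A_{ll}$ are $O(\lambda^{-2}\log n)$. Therefore
\[
\det(I_2+A_{JJ}D_{JJ})=z_iz_l\big[(g_i+A_{ii})(g_l+A_{ll})-A_{il}A_{li}\big]=O\big(\lambda^{-2}\log^2n+n^{-3/2}\big).
\]
The ratio of this determinant to $|A_{il}|$ is $O(\sqrt n\log^2n/\lambda+\lambda/n)$, which tends to zero. Suppose that $\err\le|\bar g|/2$. Lemma~\ref{lem:det}(c) then gives $|W_{il}|\le|\bar g|$, while Lemma~\ref{lem:pair} gives $A_{il}=\det(I_2+A_{JJ}D_{JJ})W_{il}$. This is impossible for large $k$. Hence $\prob(\err>|\bar g|/2)\ge e^{-1}/16-o(1)$ along the sequence $n_k$.
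\end{proof}

\end{document}
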